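# Gaussian Secure Source Coding Below Wyner's Common Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the single-letter region of secure source coding for a jointly Gaussian source and reconstruction, when both are causally disclosed and secrecy is measured by the equivocation of the source. The variable leaked to the eavesdropper need not be Gaussian. We determine the tradeoff among communication, key and leakage to within a universal additive constant in every dimension. We also find its exact rescaled limit as the sum of the squared canonical correlations grows. For scalars, the least key rate at zero leakage is found exactly. It is strictly below Wyner's common information, which is the rate that a Gaussian leaked variable requires. The converse also gives a lower bound on Wyner's common information for general sources.

## I. Introduction

In secure source coding with causal disclosure, an encoder describes a source $X^n$ at rate $R$ to a decoder that produces $Y^n$. The two share a secret key of rate $R_0$. An eavesdropper sees the description together with past symbols, and acts against the present symbol. Schieler and Cuff [1] found the optimal tradeoff for finite alphabets.

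Suppose that past symbols of both $X^n$ and $Y^n$ are disclosed, and that the payoff is the eavesdropper's log-loss on the source. Let $L$ be the amount by which the payoff falls short of its maximum. For a prescribed $P_{X,Y}$, the region of [1] is the set $\mathcal R$ of real triples satisfying

$$R\ge I(X;U,V),\tag{1}$$
$$R_0\ge I(X,Y;V|U),\tag{2}$$
$$L\ge I(X;U)\tag{3}$$

for some Markov chain $X-(U,V)-Y$. The code reveals $U$ and spends the key on $V$.

Satpathy and Cuff [2] evaluated (1) and (2) for jointly Gaussian $(X,Y,U)$ and proved that a Gaussian $V$ is optimal. Their rates can therefore be improved only through $U$. They note that Gaussian auxiliaries do not suffice for quadratic payoffs [3]. They motivate a Gaussian $U$ by physical models and, for an information payoff, by the worst additive noise lemma. Under their restriction, zero leakage requires a key rate equal to Wyner's common information $C(X;Y)$ [4].

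We ask how far the rates fall when $U$ is arbitrary. As in [2], the object of study is the single-letter region, and we do not prove a coding theorem for continuous alphabets.

The closest results concern one-shot channel simulation. If $U\perp X$ and $V=Y$ is a function of $(X,U)$, then both rates equal $H(Y|U)$. Li and El Gamal [5] bring this entropy within a logarithmic term of $I(X;Y)$, which already implies a gain over $C(X;Y)$ in high dimension. The entropy is at least the *functional information* [5], [6]. For bounded density ratios, that bound is attained within one nat [7] (see also [8]). For $d$ copies of a non-singular channel, under regularity conditions, the excess over the mutual information grows as $\frac12\log d$ [6], [9].

These results address only points with $R=R_0$ and $L=0$. Their converses also do not apply to (2), because a randomized decoder can make (2) finite while $H(Y|U)$ is infinite. The Gaussian construction of [2] does exactly this.

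Our main task is thus a converse for arbitrary $(U,V)$. The region does not decompose over independent components, so the componentwise estimation argument of [2] is unavailable. We work instead with the conditional distribution of the information density and with the conditional rank of the source.

## II. Notation

Logarithms are natural. We write $x^+=\max(x,0)$, $x^-=(-x)^+$ and $\log^+x=(\log x)^+$. The standard normal density and distribution function are $\phi$ and $\Phi$. All random variables take values in Polish spaces, and we abbreviate $W=(U,V)$.

The information density whose mean is $I(A;B|C)$ is denoted by $\imath(A;B|C)$. Every information density satisfies $\mathbb E[e^{-\imath}]\le1$. Since $x^-\le e^{-x-1}$, it follows that

$$\mathbb E[\imath^-]\le 1/e.\tag{4}$$

For an integer-valued $J$, a real $t$ and $w\ge1$, we have

$$H(J)\le \log w+0.8+\mathbb E|J-t|/w.\tag{5}$$

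This follows by comparison with the distribution proportional to $e^{-|j-t|/w}$, whose normalizing sum is at most $\coth(1/(2w))\le2.17w$.

## III. Main Result

Let $X,Y\in\mathbb R^d$ be jointly Gaussian with nonsingular joint covariance. Let $\rho_1,\dots,\rho_d\in[0,1)$ be the singular values of $\Sigma_X^{-1/2}\Sigma_{XY}\Sigma_Y^{-1/2}$. Define

$$I=I(X;Y),\qquad \sigma^2=\sum_{i=1}^d\rho_i^2,\qquad \psi(t)=\log^+\frac{\sigma}{1+t}.$$

**Theorem 1.** The following statements hold for every such pair.

- If $(R,R_0,L)\in\mathcal R$, then for some $b\ge0$,
$$R\ge I+\psi(L+b)-5,$$
$$R_0\ge I-L+b+\psi(L+b)-5.$$
- For all $L,b\ge0$, we have $(R,R_0,L)\in\mathcal R$ with
$$R= I+\psi(L+b)+22,$$
$$R_0=\big(I-L+b+\psi(L+b)\big)^++22.$$

The constants have not been optimized. The gap in $R$ disappears in the following limit.

**Theorem 2.** Consider a sequence of such pairs with $\sigma\to\infty$, and let $s^2=\sum_i(\rho_i^2-\rho_i^4/2)$. A point of $\mathbb R^3$ is the limit of

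$$\Big(R-I,\ \frac{R_0-I}{s},\ \frac Ls\Big)$$

for some sequence of triples $(R,R_0,L)\in\mathcal R$ if and only if it lies in the closure of the union of the regions

$$\big\{(r,r_0,l):\ r\ge I(Z;G),\ \ r_0\ge\mathbb E[G],\ \ l\ge\mathbb E[(Z-G)^+]\big\}.\tag{6}$$

Here $Z\sim\mathcal N(0,1)$, and the union is over integrable real $G$ jointly distributed with $Z$.

In one dimension, the least key rate at zero leakage has an exact formula.

**Theorem 3.** Let $d=1$, $0<\rho<1$ and $\tau=\sqrt{1-\rho^2}/\rho$. With $X,N$ independent standard normals, define

$$\kappa(\rho)=\mathbb E\left[\log\frac1{|\Phi(X+2\tau N)-\Phi(X)|}\right]-1.$$

Then $(\kappa(\rho),\kappa(\rho),0)\in\mathcal R$, and every triple in $\mathcal R$ satisfies

$$R_0\ge\kappa(\rho)-2L-4(2L)^{1/4}.\tag{7}$$

Moreover, $\kappa(\rho)<C(X;Y)$ for every $\rho\in(0,1)$.

### A. Interpretation

First recall what a Gaussian $U$ permits at $L=0$. Normalize $\Sigma_X$ to the identity $I_d$. If $(X,Y,U)$ is Gaussian and $U\perp X$, the squared canonical correlations given $U$ are the eigenvalues of $I_d-\Sigma_{X|Y,U}$. Since $\Sigma_{X|Y,U}\preceq\Sigma_{X|Y}$, these dominate the $\rho_i^2$. By [2, Theorem 1], a constant $U$ is then best, and the least key rate is

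$$C(X;Y)=I+\sum_{i=1}^d\log(1+\rho_i).$$

In Theorem 1, the quantity $b+\psi(L+b)$ is nondecreasing in $b$. The least key rate over all $U$ is therefore $(I-L+\psi(L))^++O(1)$. At $L=0$ it equals

$$I+\frac12\log\Big(1+\sum_{i=1}^d\rho_i^2\Big)+O(1).$$

For example, if $d\ge2$ and every $\rho_i$ equals $d^{-1/2}$, a Gaussian $U$ needs a key rate of at least $\sqrt d$, while a bounded rate suffices.

The parameter $b$ is additional key spent to save communication. At $L=0$, bringing $R$ within a constant of $I$ takes $b$ of order $\sigma$. Theorem 2 describes this scale exactly, with $l=0$ meaning $L=o(s)$. Its limit is a scalar rate-distortion problem in which $Z$ is the normalized information density and $G$ is the normalized logarithm of a codebook size. Communication pays for adapting $G$ to $Z$, the key pays for $G$, and any shortfall of $G$ below $Z$ is leaked.

For scalars, we show in Section IV-D that

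$$\lim_{\rho\to0}\frac{\kappa(\rho)}{C(X;Y)}=\frac1{\sqrt{2\pi}}\int_{\mathbb R} h_2(\Phi(z))\,dz\approx0.72,\tag{8}$$

$$\lim_{\rho\to1}\big(\kappa(\rho)-I\big)=\frac{\log\pi+\gamma-1}{2}\approx0.361,\tag{9}$$

where $h_2$ is the binary entropy and $\gamma$ is Euler's constant. In comparison, $C(X;Y)-I\to\log2\approx0.693$ as $\rho\to1$.

When communication is unconstrained, symmetry gives the same least key rates with $I(Y;U)$ in place of (3). The gain does rely on protecting only one of the two signals, since $U\perp(X,Y)$ forces $R_0\ge C(X;Y)$.

The converse of Theorem 3 extends beyond Gaussian pairs. Let

$$w_y(t)=P_X\Big\{\frac{dP_{X|Y=y}}{dP_X}\ge t\Big\}.$$

The functional information [7] is $I_F(X\to Y)=-\mathbb E\int_0^\infty w_Y(t)\log w_Y(t)\,dt$.

**Corollary 1.** Let $(X,Y)$ be any pair with $I(X;Y)<\infty$. If $U\perp X$ and $X-(U,V)-Y$, then $I(X,Y;V|U)\ge I_F(X\to Y)$. In particular,

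$$C(X;Y)\ge\max\{I_F(X\to Y),\,I_F(Y\to X)\}.$$

The case $V=Y$ is the channel simulation converse of [5], [6]. Since $I_F\ge I(X;Y)$ [6], the corollary also strengthens Wyner's bound $C(X;Y)\ge I(X;Y)$.

## IV. Proof

### A. Diagonalization

As in [2], invertible affine maps of $X$ and of $Y$ reduce the problem to

$$X_i=\rho_iY_i+\sqrt{1-\rho_i^2}\,\tilde N_i,$$

where all $Y_i,\tilde N_i$ are independent standard normals. The information density $T=\imath(X;Y)$ becomes

$$T=I+\sum_{i=1}^d\Big(\frac{\rho_i^2}{2}(Y_i^2-\tilde N_i^2)+\rho_i\sqrt{1-\rho_i^2}\,Y_i\tilde N_i\Big).\tag{10}$$

Let $m(Y)=\mathbb E[T|Y]$. From (10), $\operatorname{Var}T=\sigma^2$ and $\mathbb E[\operatorname{Var}(T|Y)]=s^2\in[\sigma^2/2,\sigma^2]$. Also, $I=-\frac12\sum_i\log(1-\rho_i^2)\ge\sigma^2/2$.

**Lemma 1.** If $\sigma\ge2$, then given $Y=y$, the variable $T$ has a density bounded by $M(y)$, where $\mathbb E[M(Y)]\le1/\sigma$.

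*Proof.* Put $\beta=\rho_i^2$. Given $Y$, the characteristic function of the $i$th summand in (10) has modulus

$$(1+t^2\beta^2)^{-1/4}\exp\Big(-\frac{t^2\beta(1-\beta)Y_i^2}{2(1+t^2\beta^2)}\Big).$$

Its mean over $Y_i$ is

$$\frac{(1+t^2\beta^2)^{1/4}}{(1+t^2\beta)^{1/2}}\le(1+t^2\beta)^{-1/4}\le(1+t^2)^{-\beta/4}.$$

By independence and Bernoulli's inequality, the conditional characteristic function of $T$ has mean modulus at most $(1+t^2)^{-\sigma^2/4}\le(1+\sigma^2t^2/4)^{-1}$. The last function integrates to $2\pi/\sigma$, and Fourier inversion gives the claim. ∎

**Lemma 2.** As $\sigma\to\infty$, there are functions $Z$ of $(X,Y)$ such that $Z\sim\mathcal N(0,1)$, $Z\perp Y$ and

$$\mathbb E|T-m(Y)-sZ|=o(s).$$

*Proof.* Apply to $T$ its conditional distribution function given $Y$, followed by $\Phi^{-1}$. By Lemma 1, the result $Z$ is standard normal given $Y$.

Given $Y$, the variable $T-m(Y)$ is a sum of independent centered terms. Its conditional variance has mean $s^2$ and variance at most $2\sigma^2$, so its ratio to $s^2$ tends to one in probability. The unconditional fourth moments of the terms sum to $O(\sigma^2)=o(s^4)$. By Lyapunov's theorem, the conditional law of $(T-m(Y))/s$ converges to $\mathcal N(0,1)$ in probability.

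Hence $(T-m(Y))/s-Z\to0$ in probability. This difference has second moment at most $4$, so it also converges in mean. ∎

### B. Achievability Proof

We take $U$ to be a family of codebooks of different sizes. The leakage estimate is a soft covering argument [4], [10]. Quantizing the information density was used for channel simulation in [9].

**Lemma 3.** Let $J\ge0$ be discrete and jointly distributed with $(X,Y)$, with finite mean and entropy. Then $\mathcal R$ contains the triple

$$R=I+I(X;J|Y),\quad R_0=\mathbb E[J]+H(J)+1,\quad L=\mathbb E[(T-J)^+]+2.$$

*Proof.* For each value $j$, let $n_j=\lceil e^j\rceil$ and draw $Y_{j,1},\dots,Y_{j,n_j}$ from $P_{Y|J=j}$, all independently. Let $U$ be the collection of these codewords. Independently of $U$, draw $J\sim P_J$ and then $K$ uniformly from $\{1,\dots,n_J\}$. Set $V=(J,K)$ and $Y=Y_{J,K}$, and draw $X$ from $P_{X|Y,J}$.

The triple $(X,Y,J)$ has the required law, and $X-W-Y$ holds because $Y$ is a function of $W$. We have

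$$I(X;W)=I(X;Y,J)=I+I(X;J|Y),$$
$$I(X,Y;V|U)\le H(V)\le H(J)+\mathbb E[J]+\log2.$$

To bound the leakage, let

$$q_j(x,y)=\frac{dP_{X|Y=y,J=j}}{dP_X}(x)\le\frac{e^{T(x,y)}}{P_{J|Y}(j|y)}.$$

Then

$$I(X;U)=\mathbb E\Big[\log\sum_{j,k}\frac{P_J(j)}{n_j}\,q_j(X,Y_{j,k})\Big].$$

Given $(X,Y,J,K)$, the unselected codewords retain their original laws. Their terms therefore have total conditional mean at most $\sum_jP_J(j)\frac{dP_{X|J=j}}{dP_X}(X)=1$. Jensen's inequality and (4) give

$$I(X;U)\le\mathbb E\big[\log\big(1+e^{T-J-\imath(J;Y)}\big)\big]\le\log2+\mathbb E[(T-J)^+]+1/e.\qquad∎$$

To remove a constant amount of leakage, we use the strong functional representation lemma [5, Theorem 1]. In nats, it states that if $\ell=I(X;U)<\infty$, there is a $U'\perp X$ such that $U$ is a function of $(X,U')$ and

$$H(U|U')\le\ell+\log(1+\ell/\log2)+4\log2\le3\ell+3.\tag{11}$$

**Lemma 4.** If $L\ge0$ and $(R,R_0,L+4)\in\mathcal R$, then $(R+15,R_0+15,L)\in\mathcal R$.

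*Proof.* Let $(U,V)$ achieve the first triple. We may assume $\ell=I(X;U)>L$. Take $U'$ as in (11), conditionally independent of $(V,Y)$ given $(X,U)$, and put $V'=(U,V)$. Then $X-(U',V')-Y$ holds and $I(X;U')=0$. Furthermore,

$$I(X;U',V')\le H(U|U')+I(X,U';V|U)\le 3\ell+3+R,$$
$$I(X,Y;V'|U')\le H(U|U')+I(X,Y,U';V|U)\le3\ell+3+R_0.$$

Use $(U',V')$ with probability $1-L/\ell$ and $(U,V)$ otherwise, and include the independent coin in the leaked variable. The leakage becomes $L$. Each rate grows by at most $(1-L/\ell)(3\ell+3)\le15$. ∎

*Achievability of Theorem 1.* We choose $J$ according to two cases.

- If $b\ge2L$, set $\delta=1+b-L$ and $J=\delta(\lfloor T^+/\delta\rfloor+1)$. Then $T\le J\le T^++\delta$.
- If $b<2L$, set $\delta=1+L$ and $J=\theta\delta\lfloor T^+/\delta\rfloor$, with $\theta\in[0,1]$ chosen so that $\mathbb E[J]=(I-\delta)^+$. This is possible because $\delta\lfloor T^+/\delta\rfloor\ge(T-\delta)^+$. Here $(T-J)^+\le T^+-J$.

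By (4), $\mathbb E[T^+]\le I+1$. In both cases, therefore,

$$\mathbb E[J]\le(I-L+b)^++2,\qquad\mathbb E[(T-J)^+]\le L+2,\qquad\delta\ge\frac{1+L+b}3.$$

Apply (5) to $\lfloor T^+/\delta\rfloor$ with $t=I/\delta$ and $w=1+\sigma/\delta$. This gives

$$I(X;J|Y)\le H(J)\le\log(1+\sigma/\delta)+1.8\le\psi(L+b)+3.2.$$

If $I-L+b<0$, then $1+L>1+\sigma^2/2\ge\sigma$, so $\psi(L+b)=0$. Thus we always have

$$(I-L+b)^++\psi(L+b)=\big(I-L+b+\psi(L+b)\big)^+.$$

Lemmas 3 and 4 now give the stated rates. ∎

*Achievability of Theorem 2.* Fix $P_{G|Z}$ with $G$ integrable and $I(Z;G)<\infty$. Generate $G$ from the variable $Z$ of Lemma 2, and set $J=\lceil(m(Y)+sG)^+\rceil$. Then

$$I(X;J|Y)\le I(Z;G),\qquad \mathbb E[(T-J)^+]\le s\,\mathbb E[(Z-G)^+]+o(s).$$

Taking the positive part changes the mean by

$$\mathbb E[(m(Y)+sG)^-]\le\mathbb E[(m(Y)-I/2)^-]+s\,\mathbb E[(G+I/(2s))^-].$$

The first term is at most $\operatorname{Var}(m(Y))/(2I)\le1$. The second is $o(s)$, because $I/s\to\infty$. Hence $\mathbb E[J]\le I+s\,\mathbb E[G]+o(s)$.

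Finally, $\mathbb E|J-I|=O(s)$, so (5) gives $H(J)=O(\log s)$. Lemma 3 yields every point of (6), and a diagonal argument yields the closure. ∎

*Achievability of Theorem 3.* We use the layered quantizer of [11], [12]. Let $S/\tau$ have the chi distribution with three degrees of freedom. Partition the line into intervals of length $2S$ with a uniformly random offset. Let $U$ be this partition, drawn independently of $X$. Let $A$ be the cell containing $X$, let $Y/\rho$ be its midpoint, and set $V=Y$.

Given $(X,S)$, the difference $Y/\rho-X$ is uniform on $[-S,S]$. One coordinate of a uniform point on the sphere of radius $S$ in $\mathbb R^3$ has the same law. Hence $Y/\rho=X+\tau N$, with $N$ standard normal and independent of $X$, as required. Both rates equal $H(Y|U)=-\mathbb E[\log P_X(A)]$.

Define

$$B(x,y)=\{x':|x'-y/\rho|\le|x-y/\rho|\}.\tag{12}$$

The interval $B(X,Y)$ lies in the closure of $A$, and its endpoints are $X$ and $X+2\tau N$. Given $(U,Y)$, the law of $X$ is $P_X$ conditioned on $A$. So $P_X(B(X,Y))/P_X(A)$ is the conditional distribution function of $|X-Y/\rho|$ evaluated at that variable. It is uniform on $[0,1]$, and its logarithm has mean $-1$. Therefore

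$$H(Y|U)=-\mathbb E[\log P_X(B(X,Y))]-1=\kappa(\rho).\qquad∎$$

### C. Converse Proof

Consider any $(U,V)$ satisfying (1)–(3), and set

$$a=I(X;W|Y),\qquad b=I(Y;V|U,X).$$

The chain rule and $X-W-Y$ give

$$R\ge I+a,\qquad R_0\ge I+a+b-L.\tag{13}$$

Let $\Theta=\imath(X;U,Y)$, which is a function of $(X,U,Y)$. Let $g=\imath(Y;V|U)$, which is a function of $(W,Y)$. All information densities below are integrable, since the rates are finite. The Markov chain gives $g=\imath(X;Y|U)+\imath(Y;V|U,X)$. Expanding $\Theta$ in two ways, we obtain

$$\Theta=T+\imath(X;U|Y)=g+\imath(X;U)-\imath(Y;V|U,X).\tag{14}$$

When $L$ and $b$ are small, (14) says that $(W,Y)$ nearly determines $\Theta$. We show that this forces $a$ to be large.

*Converse of Theorem 1.* By (13), it suffices to prove $a\ge\psi(L+b)-5$. This is immediate if $\sigma<2$, so assume $\sigma\ge2$.

Let $\Delta=L+b+3/2$ and $J=\lfloor\Theta/\Delta\rfloor$. By (14) and (4),

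$$\mathbb E|\Theta-g|\le L+b+4/e\le\Delta.$$

Apply (5) conditionally on $(W,Y)$, with $w=1$ and $t=g/\Delta-1/2$. This gives $H(J|W,Y)\le2.3$, and hence

$$I(X;U,J|Y)\le I(X;W,J|Y)\le a+2.3.\tag{15}$$

For a lower bound on the same quantity, condition on $(U,J,Y)=(u,j,y)$. Write $Q$ for the conditional law of $X$, and $P=P_{X|Y=y}$. The measure $Q$ is carried by the set where $J=j$, and on that set

$$\Lambda:=\log\frac{dQ}{dP}=\Theta-T-\log P_{J|U,Y}(j|u,y).$$

Thus $\Lambda+T\in[c,c+\Delta)$ there, for a constant $c=c(u,j,y)$. If also $\Lambda\le z$, then $T\ge c-z$ and $e^\Lambda\le\min(e^z,e^{c+\Delta-T})$. Lemma 1 gives

$$Q(\Lambda\le z)\le M(y)\int_{c-z}^\infty\min(e^z,e^{c+\Delta-t})\,dt=M(y)(\Delta+1)e^z.$$

So $M(y)(\Delta+1)e^\Lambda$ is stochastically at least as large as a uniform variable on $[0,1]$, and its logarithm has mean at least $-1$. Averaging over $(u,j,y)$, we find

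$$I(X;U,J|Y)\ge-\mathbb E[\log M(Y)]-\log(\Delta+1)-1\ge\log\frac{\sigma}{\Delta+1}-1,\tag{16}$$

where the last step uses Jensen's inequality and Lemma 1.

Since $\Delta+1\le2.5(1+L+b)$, inequalities (15) and (16) yield

$$a\ge\log\frac{\sigma}{1+L+b}-4.3.$$

Together with $a\ge0$, this proves the claim. ∎

*Converse of Theorem 2.* Take $Z$ from Lemma 2 and set $G=(g-m(Y))/s$. The variable $Z$ is a function of $(X,Y)$ and is independent of $Y$, so

$$I(Z;G)\le I(Z;W,Y)=I(Z;W|Y)\le a\le R-I.$$

Next, $\mathbb E[g]=I(Y;V|U)\le R_0$, which gives $\mathbb E[G]\le(R_0-I)/s$. Finally, (14) and (4) give $\mathbb E[(T-g)^+]\le L+3/e$. By Lemma 2,

$$\mathbb E[(Z-G)^+]\le L/s+o(1).$$

The rescaled triple is thus within $o(1)$ of a region (6), and its limit lies in the closure of their union. ∎

Theorem 3 requires an inequality that loses no constant. The next lemma supplies one for arbitrary distributions.

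**Lemma 5.** Let $X-(U,V)-Y$, let $f$ be a measurable real function, and let $B(x,y)=\{x':f(x',y)\ge f(x,y)\}$. Then

$$I(X,Y;V|U)\ge\mathbb E\left[\log\frac1{P_{X|U}(B(X,Y))}\right]-1.$$

*Proof.* Assume that the left side is finite. Put

$$F_U=P_{X|U}(B(X,Y)),\qquad F_W=P_{X|U,V}(B(X,Y)).$$

Given $(W,Y)$, the law of $X$ is $P_{X|W}$. Hence $F_W$ is the conditional upper tail probability of $f(X,Y)$ at its observed value. It follows that $\Pr(F_W\le t)\le t$, so $F_W>0$ almost surely and $\mathbb E[\log F_W]\ge-1$.

For fixed $(u,x,y)$, the average of $F_W$ over $v\sim P_{V|U=u}$ is $F_U$. Since $P_{V|U,X,Y}\ll P_{V|U}$, we also have $F_U>0$ almost surely. Therefore

$$Q(dv|u,x,y)=\frac{F_W}{F_U}\,P_{V|U}(dv|u)$$

is a probability kernel, and

$$I(X,Y;V|U)=\mathbb E\Big[\log\frac{F_W}{F_U}\Big]+\mathbb E\big[D(P_{V|U,X,Y}\|Q)\big].\tag{17}$$

The divergence is nonnegative. ∎

*Converse of Theorem 3.* Apply Lemma 5 with the intervals (12). For $L=0$, it gives $R_0\ge\kappa(\rho)$ directly. In particular, $\kappa(\rho)\le C(X;Y)<\infty$.

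For general $L$, fix $u$. Let $D_u=D(P_{X|U=u}\|P_X)$, and let $\epsilon_u\le\sqrt{D_u/2}$ be the total variation distance between these two laws. Define $\mu_u(x)$ as the supremum, over intervals containing $x$, of the $P_X$-average of $(dP_{X|U=u}/dP_X-1)^+$. Then

$$\frac{P_{X|U=u}(B(x,y))}{P_X(B(x,y))}\le1+\mu_u(x).$$

After the change of variable $\Phi$, the Hardy–Littlewood maximal inequality on the line states that $P_X(\mu_u>t)\le2\epsilon_u/t$. Integrating this tail gives $\int\sqrt{\mu_u}\,dP_X\le2\sqrt{2\epsilon_u}$. By the Donsker–Varadhan inequality,

$$\mathbb E[\log(1+\mu_u(X))\mid U=u]\le2D_u+2\log\int\sqrt{1+\mu_u}\,dP_X\le2D_u+4(2D_u)^{1/4}.$$

Average over $u$, using concavity and $\mathbb E[D_U]\le L$. Lemma 5 then gives (7).

For strictness, take $U$ constant and let $V$ be the Gaussian variable of [2] that attains $C(X;Y)$. Here $F_W$ is uniform, so (17) gives

$$C(X;Y)-\kappa(\rho)=\mathbb E[D(P_{V|X,Y}\|Q)].$$

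If this were zero, then for almost every $(x,y)$, the map $v\mapsto F_W$ would be proportional to $dP_{V|X=x,Y=y}/dP_V$, which is a Gaussian function of $v$. But $v\mapsto F_W$ is the convolution of a Gaussian with the indicator of a bounded interval. Its Fourier transform has zeros, so it is not Gaussian. ∎

*Proof of Corollary 1.* Let $q_y=dP_{X|Y=y}/dP_X$. Append to $X$ a uniform variable $\xi$ on $[0,1]$, independent of everything else. This preserves the hypotheses and the value of $I(X,Y;V|U)$. Set

$$F(x,\xi,y)=P_X\{q_y>q_y(x)\}+\xi\,P_X\{q_y=q_y(x)\}.$$

For each $y$, the variable $F$ is uniform under $P_{X,\xi}$, and $\{q_y\ge t\}=\{F\le w_y(t)\}$ up to null sets. Lemma 5 with $f=-F$ gives $I(X,Y;V|U)\ge\mathbb E[-\log F-1]$. Writing $q_y=\int_0^\infty\mathbf 1\{q_y\ge t\}\,dt$, we obtain

$$\mathbb E[-\log F-1]=\mathbb E\int_0^\infty\!\int_0^{w_Y(t)}(-\log z-1)\,dz\,dt=I_F(X\to Y).$$

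A constant $U$ and the symmetry of $C(X;Y)$ give the second assertion. ∎

### D. Limits of the Scalar Formula

Let $\bar\Phi=1-\Phi$ and

$$\eta(t)=-\mathbb E\Big[\log\Big(1-\frac{\bar\Phi(X+t)}{\bar\Phi(X)}\Big)\Big].$$

By symmetry and $\mathbb E[-\log\bar\Phi(X)]=1$, we have $\kappa(\rho)=\mathbb E[\eta(2\tau|N|)]$. As $\rho\to0$, monotone convergence gives

$$\tau\kappa(\rho)=\int_0^\infty\phi\Big(\frac t{2\tau}\Big)\eta(t)\,dt\to\frac1{\sqrt{2\pi}}\int_0^\infty\eta(t)\,dt.$$

The substitutions $z=x+t$ and $p=\bar\Phi(x)$ show that

$$\int_0^\infty\eta(t)\,dt=\int_{\mathbb R}\int_{\bar\Phi(z)}^1\log\frac{p}{p-\bar\Phi(z)}\,dp\,dz=\int_{\mathbb R}h_2(\Phi(z))\,dz.$$

Since $\tau\,C(X;Y)\to1$, this proves (8).

For $\rho\to1$, write $|\Phi(X+2\tau N)-\Phi(X)|=2\tau|N|\phi(\zeta)$, with $\zeta$ between $X$ and $X+2\tau N$. For $\tau\le1$ we have $|\zeta|\le|X|+2|N|$, so dominated convergence gives $-\mathbb E[\log\phi(\zeta)]\to\frac12\log(2\pi e)$. Equation (9) now follows from $I=-\log\tau+o(1)$ and $\mathbb E[\log|N|]=-(\gamma+\log2)/2$.
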